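# Minimax Prediction of Ordered Random Effects When Only the Variances Are Known

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider squared error prediction of the ordered area parameters in a model with $m$ areas and $n$ observations per area. The errors are iid and independent of the area effects, and the distributions of effects and errors are restricted only through their variances $\sigma_u^2$ and $\sigma_e^2$. Every linear shrinkage predictor with a fixed weight has maximal risk per area at least $(n/\sigma_e^2+1/\sigma_u^2)^{-1}$. For $n=1$ this is the limit of the minimax risk as $m\to\infty$. For fixed $n\ge2$ and $m\to\infty$, we show that the minimax risk lies between $\frac13(n/\sigma_e+1/\sigma_u)^{-2}$ and $\frac13\sigma_e^2(n-\frac12)^{-2}$. If also $n\to\infty$, with $\log n=o(\log m)$, it is asymptotic to $\sigma_e^2/(3n^2)$ when $n=o(\log m)$, and to $\pi^2\sigma_e^2/(3n\log m)$ when $\log m=o(n)$. The proof gives a form of Kotlarski's lemma for this model that needs only finite variances: $n\ge2$ replicates determine the distribution of the area parameters to within $\sigma_e/(n-\frac12)$ in quadratic Wasserstein distance, and no bound below $\sigma_e/n$ holds in general.

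*Key words and phrases:* Extremal majorant, Kotlarski's lemma, Minimax risk, Order statistics, Partial identification, Small area estimation.

## 1. Introduction

We ask how well ordered random effects can be predicted when nothing is assumed about the shape of the distributions involved. The observations are
$$y_{ij}=\mu+u_i+e_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n. \tag{1.1}$$
Here $\mu$ is unknown, the $u_i$ are iid with distribution $F$, the $e_{ij}$ are iid with distribution $G$, and the two families are independent. Let $\mathcal H$ be the set of triples $H=(\mu,F,G)$ in which $F$ and $G$ have mean zero and variances at most $\sigma_u^2$ and $\sigma_e^2$. These two positive numbers are known and fixed. The area parameters are $\theta_i=\mu+u_i$, with ordered values $\theta_{(1)}\le\dots\le\theta_{(m)}$. The risk per area of a predictor, and the minimax risk, are
$$r(H,\widehat\theta\,)=\frac1m\,E\sum_{i=1}^m\big(\widehat\theta_{(i)}-\theta_{(i)}\big)^2,\qquad R(m,n)=\inf_{\widehat\theta}\ \sup_{H\in\mathcal H}r(H,\widehat\theta\,).$$
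Our lower bounds use distributions with variances exactly $\sigma_u^2$ and $\sigma_e^2$, so the results are the same if equality is required in the definition of $\mathcal H$.

Model (1.1) is the small area model of Battese, Harter and Fuller (1988) without covariates. The problem of predicting its ordered parameters, with general $F$ and $G$, was posed by Malinovsky and Rinott (2010; henceforth MR) and is reviewed by Pfeffermann (2013, Section 6.7). Related Bayesian procedures appear in Louis (1984) and Shen and Louis (1998).

MR recommend shrinking the ordered area means linearly, partly because this requires no knowledge of $F$ and $G$. They motivate linearity and normality by a theorem of Schwarz (1987): for the *unordered* parameters, with $\mu$ known, a linear predictor is minimax and normal distributions are least favorable. The minimax risk per area in that problem is
$$v=\Big(\frac n{\sigma_e^2}+\frac1{\sigma_u^2}\Big)^{-1}.$$

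We study the corresponding question for the ordered parameters. With one observation per area, Schwarz's value remains correct as $m\to\infty$. With replication the answer is different. For fixed $n\ge2$ we prove
$$\frac13\Big(\frac n{\sigma_e}+\frac1{\sigma_u}\Big)^{-2}\le R(m,n)\le\frac{\sigma_e^2}{3(n-1/2)^2}+o(1),\qquad m\to\infty. \tag{1.2}$$
Thus the limiting risk is of order $n^{-2}$, while the maximal risk of linear shrinkage is of order at least $n^{-1}$. On the other hand, no number of areas brings the minimax risk down to zero. The ratio of the two bounds in (1.2) tends to one as $n\to\infty$. The lower bound comes from effects on a randomly shifted lattice, and the upper bound from a nonlinear predictor. For fixed $n$ we obtain the exact limit only within a subclass of error distributions, and then only as $\sigma_u\to\infty$.

The loss above is the squared Wasserstein distance between two empirical distributions, so the problem is related to deconvolution; see Rigollet and Weed (2019). For known normal errors and $n=1$, Dedecker and Michel (2013) obtain the rate $1/\log m$ for estimating $F$, under a moment condition. The closest precedent for the gain from replication is the binomial model. There Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019) obtain the orders $1/n$ and $(n\log m)^{-1/2}$, in different ranges of $n$, for the first Wasserstein distance. In all these works the sampling distribution is known.

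When $G$ is unknown, the usual starting point is the lemma of Kotlarski (1967), by which two replicates identify $F$ if the characteristic functions have no zeros. Estimators are studied by Hall and Yao (2003) and Neumann (2007), among others. The condition on zeros can be weakened, or replaced by light tails of the errors (Evdokimov and White (2012)) or of the effects (Capitao-Miniconi, Gassiat and Lehéricy (2024)). Some condition is needed, and $F$ is not identified in $\mathcal H$. Our task is therefore to measure the failure of identification. We know of no earlier bound on it in terms of $n$ and $\sigma_e$ that has the correct order.

Section 2 treats linear predictors and introduces the new one. Section 3 gives the main results for fixed $n$, and Section 4 lets $n$ grow with $m$. Section 5 states the identification theorem. All proofs are in Section 6.

## 2. Predictors

### 2.1 Linear predictors

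Let $\bar y_{(1)}\le\dots\le\bar y_{(m)}$ be the ordered area means and $\bar y$ the grand mean. The shrinkage predictors of MR are
$$\widehat\theta^{\,\gamma}_{(i)}=\gamma\bar y_{(i)}+(1-\gamma)\bar y,\qquad 0\le\gamma\le1.$$
The best linear unbiased predictor of the unordered parameters uses $\gamma^*=\sigma_u^2/(\sigma_u^2+\sigma_e^2/n)$. For the ordered parameters and large $m$, MR propose $\sqrt{\gamma^*}$.

**Proposition 1.** *For all $m$, $n$ and $\gamma\in[0,1]$ we have $\sup_{\mathcal H}r(H,\widehat\theta^{\,\gamma})\ge v$. If $n=1$, then*
$$v\le R(m,1)\le\sup_{\mathcal H}r(H,\widehat\theta^{\,\gamma^*})\le v+\sigma_e^2/m.$$

### 2.2 A nonlinear predictor

Let $n\ge2$. In this subsection and in all the lemmas we choose units so that $\sigma_e=1$. We write $\widehat w(t)=\int e^{\mathrm itx}w(x)\,dx$.

A quantile function can be recovered from the convex function $U(x)=E(x-\theta)_+$ by maximizing $px-U(x)$. The first lemma bounds the error made when $U$ is replaced by a larger function. It is a local form of the familiar bound on the Wasserstein distance between two distributions in convex order.

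For a compact interval $I$, let $P_I(x)$ be the point of $I$ nearest to $x$. For a continuous function $V$ on $I$, let $Q_V(p)$ be the smallest maximizer of $px-V(x)$ over $I$.

**Lemma 1.** *Let a distribution $K$ have finite mean and quantile function $Q$, and set $U(x)=\int(x-z)_+\,dK(z)$. If $V$ is continuous and $V\ge U$ on $I$, then*
$$\int_0^1\{Q_V(p)-P_I(Q(p))\}^2dp\le2\int_I(V-U)\,dx.$$

The data will tell us the characteristic function of $\theta_i$ only on an interval. We therefore need a majorant of $x_+$ that contains no high frequencies. Set
$$d(x)=\frac{\cos^2\pi x}{\pi^2}\Big\{1-|x|\sum_{j\ge0}\big(|x|+j+\tfrac12\big)^{-2}\Big\},\qquad k(t)=1-t^2\,\widehat d(t).$$
The function $x_++d(x)$ is a known extremal majorant of Beurling–Selberg type; see Vaaler (1985) for the method and Littmann (2006) for truncated powers. We verify the properties that we use.

**Lemma 2.** *We have $d\ge0$, $\int d=1/24$ and $|k|<\pi$. For $T>0$ and $h=2\pi/T$,*
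$$x_++h\,d(x/h)=h\,d(0)+\frac x2+\frac1\pi\int_0^T(1-\cos tx)\frac{k(ht)}{t^2}\,dt. \tag{2.1}$$

Let $f$ and $g$ be the characteristic functions of $\theta_i$ and $e_{ij}$. The vector $(y_{i1},\dots,y_{in})$ has characteristic function
$$\Phi(t_1,\dots,t_n)=f(t_1+\dots+t_n)\,g(t_1)\cdots g(t_n). \tag{2.2}$$
Let $\Phi_m$ be its empirical version, based on the $m$ areas, and let $\|\cdot\|$ be the supremum norm on $[-\pi n,\pi n]^n$. The predictor depends on two numbers $T$ and $\varepsilon$ with $m^{-1/2}\le\varepsilon\le1\le T$. Set
$$h=2\pi/T,\qquad A=\{\varepsilon\log(2T/\varepsilon)\}^{-1/4}.$$

1. Choose $\widetilde H\in\mathcal H$, with characteristic functions $\tilde f,\tilde g,\widetilde\Phi$, so that $\|\widetilde\Phi-\Phi_m\|$ is within $1/m$ of its infimum. Taking the first such element of a fixed dense sequence makes the choice measurable. Put $f^*(t)=\tilde f(t)$ for $t>\varepsilon$, and $f^*(t)=m^{-1}\sum_i\exp(\mathrm ity_{i1})$ for $0\le t\le\varepsilon$.

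2. Let $M$ be the median of $y_{11},\dots,y_{m1}$. On $I=[M-A,M+A]$ define
$$V(x)=\frac{x-M}2+\frac1\pi\int_0^T\mathrm{Re}\big\{f^*(t)(e^{-\mathrm itM}-e^{-\mathrm itx})\big\}\frac{k(ht)}{t^2}\,dt. \tag{2.3}$$

3. Let $z_i$ be the median of the three numbers $y_{i1},y_{i2},M$. The predictor is
$$\widehat\theta^{\,*}_{(i)}=m\int_{(i-1)/m}^{i/m}Q_V(p)\,dp+z_{(i)}-P_I(z_{(i)}). \tag{2.4}$$

Step 1 is a minimum distance fit of the kind used by Neumann (2007). Computing $Q_V$ amounts to isotonizing a deconvolved distribution function, as in Dedecker, Fischer and Michel (2015), but with the particular kernel $k$. The last two terms of (2.4) take care of outlying areas. We use (2.4) to determine the attainable risk, and make no claim about its performance for moderate $m$.

**Proposition 2.** *Let $\sigma_e=1$, $n\ge2$, $m\ge4$ and $H\in\mathcal H$. If $E|\tilde f(t)-f(t)|\le\varepsilon$ for $0\le t\le T$, then*
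$$r(H,\widehat\theta^{\,*})^{1/2}\le\frac{\pi}{\sqrt3\,T}+\frac CA,$$
*where $C$ depends only on $\sigma_u$.*

It remains to find how large $T$ can be.

## 3. Main results, fixed n

### 3.1 General distributions F and G

Set
$$N_n=\max\Big(\frac{\sqrt3}2\,n,\ n-\frac12\Big).$$

**Theorem 1.** *Consider (1.1) with fixed $n\ge2$. For every $m$,*
$$R(m,n)\ge\frac13\Big(\frac n{\sigma_e}+\frac1{\sigma_u}\Big)^{-2}. \tag{3.1}$$
*Moreover,*
$$\limsup_{m\to\infty}R(m,n)\le\frac{\sigma_e^2}{3N_n^2}. \tag{3.2}$$
*The maximal risk of (2.4), with $T=\pi N_n$ and a suitable sequence $\varepsilon\to0$, satisfies the bound (3.2).*

The ratio of (3.2) to (3.1) is $1+O(1/n)$. As $\sigma_u\to\infty$ its limit is at most $4/3$, for every $n\ge2$. The bound (3.2) is below $v$ whenever $3N_n^2>n+\sigma_e^2/\sigma_u^2$. For $\sigma_u=\sigma_e=1$ the values are as follows.

| $n$ | 2 | 3 | 5 | 15 |
|---|---|---|---|---|
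| Linear shrinkage, at least | 0.333 | 0.250 | 0.167 | 0.0625 |
| Upper bound (3.2) | 0.111 | 0.049 | 0.016 | 0.0016 |
| Lower bound (3.1) | 0.037 | 0.021 | 0.009 | 0.0013 |

In the proof of (3.1), the errors $e_{ij}/\sigma_e$ have the density of Bohman (1960),
$$w_0(x)=\frac{4\cos^2(\pi x/2)}{\pi^2(1-x^2)^2},\qquad \widehat w_0(t)=\Big\{\Big(1-\frac{|t|}\pi\Big)\cos t+\frac{\sin|t|}\pi\Big\}\mathbf 1(|t|\le\pi). \tag{3.3}$$
It has mean zero and variance one.

The upper bound rests on two lemmas. The first describes what a bound on the variance implies about the zeros of a characteristic function. Part (a) is classical, and part (c) with $b=\infty$ is Bohman's inequality.

**Lemma 3.** *Let $g$ be the characteristic function of a distribution with mean zero and variance at most one.*

*(a) $|g(s)|\ge\cos s$ for $|s|\le\pi/2$.*

*(b) The zeros of $g$ in $(-\sqrt3\pi/2,\sqrt3\pi/2)$ are isolated.*

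*(c) If $g$ vanishes on $[a,b)$, where $0<a<b\le\infty$, then $a^{-2}-b^{-2}\le\pi^{-2}$.*

By (2.2), the function $f$ is visible at every sum of $n$ frequencies at which $g$ is known and nonzero. The set of such frequencies may have gaps, and $g$ must itself be recovered from $\Phi$. The second lemma shows that these difficulties cost at most half a replicate.

**Lemma 4.** *Let $n\ge2$, $H,\widetilde H\in\mathcal H$ and $\delta=\|\widetilde\Phi-\Phi\|$.*

*(a) If $s_0<\pi/2$, then $|\tilde g(s)/g(s)-1|\le C\sqrt\delta$ for $|s|\le s_0$, where $C$ depends only on $s_0$ and $\sigma_u$.*

*(b) If $\delta=0$, then $\tilde f=f$ on $[-\pi N_n,\pi N_n]$. If in addition $|g|$ is nonincreasing on $[0,\infty)$, then $\tilde f=f$ on $[-\pi n,\pi n]$.*

### 3.2 Errors with monotone |g|

Let $R_0(m,n)$ be the minimax risk over those $H\in\mathcal H$ for which $|g|$ is nonincreasing on $[0,\infty)$. This allows normal, Laplace, logistic and centered gamma errors, as well as (3.3). No further condition is placed on $F$.

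**Theorem 2.** *For fixed $n\ge2$ and $m\to\infty$,*
$$\frac13\Big(\frac n{\sigma_e}+\frac1{\sigma_u}\Big)^{-2}\le R_0(m,n)\le\frac{\sigma_e^2}{3n^2}+o(1).$$
*In particular, $\liminf_mR_0(m,n)$ and $\limsup_mR_0(m,n)$ both tend to $\sigma_e^2/(3n^2)$ as $\sigma_u\to\infty$.*

## 4. Growing n

The next result shows how many areas are needed to reach the risk of Theorem 1, and what can be achieved with fewer.

**Theorem 3.** *Let $m,n\to\infty$ with $\log n=o(\log m)$, and set*
$$\ell(m,n)=\frac{\sigma_e^2}3\max\Big(\frac1{n^2},\ \frac{\pi^2}{n\log m}\Big).$$
*Then $1\le\liminf R/\ell\le\limsup R/\ell<4.1$. Moreover,*
$$R(m,n)\sim\frac{\sigma_e^2}{3n^2}\ \text{ if }n=o(\log m),\qquad R(m,n)\sim\frac{\pi^2\sigma_e^2}{3n\log m}\ \text{ if }\log m=o(n).$$
*The upper bounds are achieved by (2.4) with suitable $T$ and $\varepsilon$.*

In the first case the errors (3.3) are asymptotically least favorable, and in the second case normal errors are. Each lower bound holds with that error distribution known. Throughout the range of the theorem, the maximal risk of $\widehat\theta^{\,\gamma}$ exceeds the minimax risk by a factor of order at least $\min(n,\log m)$. We have not determined the constant when $n$ and $\log m$ are of the same order.

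## 5. Identifiability and comparison with Kotlarski (1967)

For distributions $K,\widetilde K$ with quantile functions $Q,\widetilde Q$, write $W_2(K,\widetilde K)^2=\int_0^1(Q-\widetilde Q)^2$. Kotlarski's lemma gives $W_2(F,\widetilde F)=0$ for two models with the same distribution of the data, provided the characteristic functions do not vanish. Without that assumption we have the following.

**Theorem 4.** *Let $n\ge2$. Suppose that two triples $(\mu,F,G)$ and $(\mu,\widetilde F,\widetilde G)$ in $\mathcal H$ give the same distribution of $(y_{i1},\dots,y_{in})$. Then, whatever the value of $\sigma_u$,*
$$W_2(F,\widetilde F)\le\frac{\sigma_e}{N_n}\le\frac{\sigma_e}{n-1/2}.$$
*There are two such triples with $G=\widetilde G$ and $W_2(F,\widetilde F)\ge(n/\sigma_e+1/\sigma_u)^{-1}$.*

Coupling each $\theta_i$ with its area mean gives only the bound $2\sigma_e/\sqrt n$. The second assertion, with $\sigma_u\to\infty$, shows that $N_n$ cannot be replaced by any number larger than $n$.

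## 6. Appendix: Proofs

By scaling we take $\sigma_e=1$. We write $|\cdot|_2$ for the Euclidean norm, and use the fact that sorting two vectors does not increase the distance between them. The letters $C,c$ denote positive constants that do not depend on $m$, $n$ or $H$. We first record a form of Poisson summation.

**Lemma 5.** *Let $w$ be a probability density with finite variance such that $\widehat w(t)=0$ for $|t|\ge\eta$. Let $T\ge0$ and $h=2\pi/(T+\eta)$. Let $F_\xi$ put mass $h\,w(x)$ at each point $x$ of $h(\mathbb Z+\xi)$. For almost every $\xi\in[0,1]$, $F_\xi$ is a probability distribution with the mean and variance of $w$, and its characteristic function equals $\widehat w$ on $[-T,T]$.*

**Proof.** Let $l\in\{0,1,2\}$ and $|t|\le T$. The function $\xi\mapsto\int x^le^{\mathrm itx}dF_\xi(x)$ is integrable on $[0,1]$. Its $j$th Fourier coefficient is $\mathrm i^{-l}\widehat w^{(l)}(t-2\pi j/h)$, which vanishes for $j\ne0$. Hence the function equals $\mathrm i^{-l}\widehat w^{(l)}(t)$ almost everywhere. Apply this to all rational $t$ and use continuity in $t$. ∎

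**Proof of Theorems 1 and 2.** *Lower bound.* Let $\mu=0$ and let $G$ have density $w_0$. Its characteristic function has derivative $-(1-t/\pi)\sin t$ on $(0,\pi)$, so $G$ is also allowed in Theorem 2. Apply Lemma 5 with
$$w(x)=\sigma_u^{-1}w_0(x/\sigma_u),\qquad \eta=\pi/\sigma_u,\qquad T=\pi n,$$
so that $h=2/(n+1/\sigma_u)$. Take $F=F_\xi$ with $\xi$ uniform on $[0,1]$.

The product $g(t_1)\cdots g(t_n)$ vanishes unless $|\sum t_j|<\pi n$. By (2.2), the distribution of the data therefore does not depend on $\xi$, and any predictor is independent of $\xi$. Every $\theta_{(i)}$ lies in $h(\mathbb Z+\xi)$. For every real $x$,
$$\int_0^1\mathrm{dist}\{x,h(\mathbb Z+\xi)\}^2d\xi=h^2/12. \tag{6.1}$$
The risk averaged over $\xi$ is thus at least $h^2/12$, which is (3.1).

*Upper bound.* Let $\delta=\|\widetilde\Phi-\Phi\|$ for the fit in Step 1, so that $\delta\le2\|\Phi_m-\Phi\|+1/m$. The norm $\|\Phi_m-\Phi\|$ is unchanged by translation, so we may bound it with $\mu=0$. Take a grid of mesh $1/(mn)$ in the cube. It has at most $(Cmn^2)^n$ points, and Hoeffding's inequality bounds the expected maximum over the grid by $C\{n\log(mn)/m\}^{1/2}$. Passing from the grid to the cube adds at most $2E|y_{11}|/m$ in expectation. Hence
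$$\sup_{\mathcal H}E\delta\le C\{n\log(mn)/m\}^{1/2}. \tag{6.2}$$

Let $T=\pi N_n$. Let $\omega(x)$ be the supremum of $|\tilde f(t)-f(t)|$ over $|t|\le T$ and over $H,\widetilde H\in\mathcal H$ with $\|\widetilde\Phi-\Phi\|\le x$. We claim that $\omega(x)\to0$ as $x\to0$.

Take a sequence of pairs with $\|\widetilde\Phi-\Phi\|\to0$, translated so that $\mu=0$. Distributions with mean zero and a given bound on the variance form a weakly compact set. Along a subsequence, therefore, $F,G,\widetilde F,\widetilde G$ converge, and their characteristic functions converge locally uniformly. Since $\widetilde\Phi(t,0,\dots,0)$ converges uniformly near zero, so does $e^{\mathrm i\tilde\mu t}$, and hence $\tilde\mu$ converges. The two limiting triples satisfy $\|\widetilde\Phi-\Phi\|=0$. By Lemma 4(b), $\tilde f-f\to0$ uniformly on $[-T,T]$ along the subsequence. This proves the claim.

Since $\omega\le2$, (6.2) and Markov's inequality show that $\varepsilon=m^{-1/2}+\sup_{\mathcal H}E\omega(\delta)$ tends to zero. Then $A\to\infty$, and Proposition 2 gives (3.2).

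For Theorem 2, restrict $H$ to the subclass and take $T=\pi n$. Monotonicity of $|g|$ is preserved under weak limits, so the same argument applies. ∎

**Proof of Theorem 3.** *Lower bound.* By (3.1), $R\ge(1-o(1))/(3n^2)$. For the other term of $\ell$, let $G$ be standard normal and fix $\alpha>0$. Use the distributions $F_\xi$ above, with the same $w$ but with $T^2=(1+\alpha)n\log m$. The residuals within areas are independent of the area means and have a fixed distribution.

Let $p_\xi$ be the density of an area mean under $F_\xi$, and let $p$ be its density when $u_i$ has density $w$. We have $w(x)\ge c\cos^2\{\pi x/(2\sigma_u)\}(1+x^2)^{-2}$. The average of this squared cosine over any interval of length $2/\sqrt n$ is at least $c/n$. Therefore
$$p(x)\ge c\,n^{-1}(1+x^2)^{-2}.$$
The Fourier transform of $p_\xi-p$ vanishes on $[-T,T]$. It and its first two derivatives are bounded by $C(1+t^2)e^{-t^2/(2n)}$. By Plancherel's identity,
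$$\chi^2:=\int\frac{(p_\xi-p)^2}p\le Cn\int_T^\infty(1+t^2)^2e^{-t^2/n}dt=m^{-1-\alpha+o(1)}.$$
The total variation distance between the distributions of all the data under $F_\xi$ and under $w$ is at most $\{(1+\chi^2)^m-1\}^{1/2}$, which tends to zero uniformly in $\xi$. The integrand of (6.1) is at most $h^2/4$. Hence the risk averaged over $\xi$ is at least
$$(1-o(1))\frac{h^2}{12}=\frac{(1-o(1))\,\pi^2}{3(1+\alpha)\,n\log m}.$$
Now let $\alpha\to0$.

*Upper bounds.* Suppose that $t=t_1+\dots+t_n$, where $|t_j|\le\pi n$, $g(t_j)\ne0$ and $|\tilde g(t_j)/g(t_j)-1|\le C\sqrt\delta$ for all $j$. Dividing $\widetilde\Phi-\Phi$ by $\prod g(t_j)$ gives
$$|\tilde f(t)-f(t)|\le\frac{\delta}{\prod_j|g(t_j)|}+C'n\sqrt\delta. \tag{6.3}$$
(If $n\sqrt\delta>1$ this is trivial, because the left side is at most 2.) By (6.2), $E\delta\le m^{-1/2+o(1)}$.

Suppose now that for each $H$, every $t\in[0,T]$ has such a representation with $\prod|g(t_j)|\ge m^{-1/2+\alpha}$, for a fixed $\alpha\in(0,1/4)$. Then Proposition 2 applies with $\varepsilon=m^{-\alpha/2}$ for large $m$. If $T=m^{o(1)}$, then $1/A=o(1/T)$, and so
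$$R(m,n)\le(1+o(1))\,\pi^2/(3T^2). \tag{6.4}$$
We give two representations.

First let $a_*=\arccos(m^{-1/(2n)})$, $T=(1-2\alpha)na_*$ and $t_j=t/n$. Lemma 4(a) applies with $s_0=(1-2\alpha)\pi/2$. Lemma 3(a) and the concavity of $\log\cos$ give
$$\prod|g(t_j)|\ge(\cos a_*)^{(1-2\alpha)n}=m^{-1/2+\alpha}.$$
Letting $\alpha\to0$ in (6.4), we get
$$\frac R\ell\le(1+o(1))\,\frac{\min(\pi^2,\,-2\log\cos a_*)}{a_*^2}.$$
If $\log m=o(n)$, then $a_*\to0$ and the fraction tends to one. In general, since $-a^{-2}\log\cos a$ increases in $a$, the fraction is at most $\pi^2/\arccos^2(e^{-\pi^2/2})<4.1$.

Next let $n=o(\log m)$ and fix $a\in(0,\pi)$. By Lemma 3(c), each allowed $g$ is nonzero at some point $s\ge a$. By weak compactness there are $b<\infty$ and $\kappa\in(0,1)$, depending only on $a$, such that each $g$ has a point $s\in[a,b]$ with $|g(s)|\ge\kappa$. Put $J=\lceil b\rceil$. For $n>J$,
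$$\Phi(s,\underbrace{-s/J,\dots,-s/J}_{J},0,\dots,0)=g(s)\,g(-s/J)^J.$$
Together with Lemmas 3(a) and 4(a), with $s_0=1$, this gives $|\tilde g(s)/g(s)-1|\le C\sqrt\delta$.

Let $T=(n-J)a$. Every $t\in[0,T]$ can be written as $js+Js'$, with $j=\lfloor t/s\rfloor\le n-J$ and $s'\in[0,1]$. Taking the remaining $t_j$ to be zero, we have $\prod|g(t_j)|\ge\kappa^n2^{-J}=m^{-o(1)}$. Hence (6.4) holds, and letting $a\uparrow\pi$ gives $R\le(1+o(1))/(3n^2)$. A diagonal choice of $\alpha$, or of $a$, gives a single sequence of predictors in each case. ∎

**Proof of Theorem 4.** Take $\mu=0$ and $T=\pi N_n$. By Lemma 4(b), $f=\tilde f$ on $[-T,T]$. Let $U,\widetilde U$ be the functions of Lemma 1 for $F,\widetilde F$. Since the means agree and the variances are finite, $\widetilde U-U$ is integrable, with Fourier transform $(f-\tilde f)/t^2$.

By a theorem of Krein (1938), see Achieser (1956, Chapter V), there is an integrable function $\beta$ with $\widehat\beta(t)=t^{-2}$ for $|t|\ge T$ and $\int|\beta|=\pi^2/(8T^2)$. Thus $\widetilde U-U$ is the convolution of $\beta$ with the measure $dF-d\widetilde F$, and
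$$\int|\widetilde U-U|\le\pi^2/(4T^2).$$
Apply Lemma 1 to both distributions with $V=\max(U,\widetilde U)$, use $(x+y)^2\le2x^2+2y^2$, and let $I$ increase to the whole line. This gives
$$W_2(F,\widetilde F)^2\le4\int|\widetilde U-U|\le\pi^2/T^2=N_n^{-2}.$$
The first of these inequalities is a known comparison with Zolotarev's distance; see Rio (2009), and Bołbotowski and Bouchitté (2025) for the constant.

For the second assertion, take $F_\xi$ and $F_{\xi+1/2}$ from the proof of (3.1), with both shifts outside the exceptional null set. Their supports are at distance at least $h/2=(n+1/\sigma_u)^{-1}$. ∎

**Proof of Proposition 1.** The risk per area of $\gamma\bar y_i+(1-\gamma)\bar y$ for the unordered parameters is largest when both variances are maximal. It then equals
$$\frac1{mn}+\frac{m-1}m\Big\{(1-\gamma)^2\sigma_u^2+\frac{\gamma^2}n\Big\}.$$
This is at least $v$, and for $\gamma=\gamma^*$ it is at most $v+1/(mn)$. Since sorting does not increase the loss, the upper bound follows.

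Take $\mu=0$, let $G$ have variance one, and let $\bar e$ be the vector of mean errors. The unordered loss exceeds the ordered loss by
$$2\gamma\Big\{\sum\theta_{(i)}(\bar y_{(i)}-\theta_{(i)})-\sum\theta_i\bar e_i\Big\}\le4|\theta|_2|\bar e|_2.$$
Let $u_i=\pm B$ with probability $\sigma_u^2/(2B^2)$ each, and $u_i=0$ otherwise. As $B\to\infty$, $E|\theta|_2\le mE|u_1|\to0$. By independence the expected excess tends to zero, which proves the first assertion.

For $n=1$, keep this $F$, and let $e_{i1}=\pm B$ with probability $1/(2B^2)$ each and $e_{i1}=0$ otherwise. There are $2m$ data vectors with one coordinate $\pm B$ and all others zero. Each arises from a single nonzero effect with probability $p_1\sim\sigma_u^2/(2B^2)$, and from a single nonzero error with probability $p_2\sim1/(2B^2)$. The two ordered parameter vectors are at distance $B$. For any predictor, each such data vector therefore contributes at least $B^2p_1p_2/(p_1+p_2)$ to the expected total loss, and this tends to $v/2$. Hence $R(m,1)\ge v$. ∎

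**Proof of Proposition 2.** Let $f_m(t)=m^{-1}\sum e^{\mathrm it\theta_i}$ and $\Delta=\int_0^T|f^*-f_m|\,t^{-1}dt$. We have $E|f^*(t)-f_m(t)|\le t$ for $t\le\varepsilon$, and $E|f^*(t)-f_m(t)|\le\varepsilon+m^{-1/2}$ for $\varepsilon<t\le T$. Hence
$$E\Delta\le\varepsilon+2\varepsilon\log(T/\varepsilon)\le2A^{-4}.$$

Let $U(x)=m^{-1}\sum(x-\theta_i)_+$. By (2.1), replacing $f^*$ by $f_m$ in (2.3) gives, up to an additive constant, the function
$$V_0(x)=U(x)+\frac hm\sum_id\Big(\frac{x-\theta_i}h\Big).$$
By Lemma 2, $V_0\ge U$ and $\int(V_0-U)=h^2/24$. Since $|k|<\pi$, the replacement changes (2.3) by at most $A\Delta$ on $I$. After adding a constant to $V$, which does not affect $Q_V$, we therefore have $V_0\le V\le V_0+2A\Delta$ on $I$. Lemma 1, applied to the empirical distribution of the $\theta_i$, and Jensen's inequality give
$$\frac1m\sum_i\Big\{m\int_{(i-1)/m}^{i/m}Q_V-P_I(\theta_{(i)})\Big\}^2\le\frac{h^2}{12}+8A^2\Delta. \tag{6.5}$$
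The expectation of the right side is at most $\pi^2/(3T^2)+16/A^2$.

It remains to treat $\psi(x)=x-P_I(x)$. This function is nondecreasing, so
$$\sum\{\psi(z_{(i)})-\psi(\theta_{(i)})\}^2\le\sum\{\psi(z_i)-\psi(\theta_i)\}^2.$$
It is also 1-Lipschitz. The point $z_i$ lies between $y_{i1}$ and $y_{i2}$, and $|z_i-M|\le\min_{j=1,2}|y_{ij}-M|$. Distinguishing whether or not $|\theta_i-M|>A/2$, we obtain
$$\{\psi(z_i)-\psi(\theta_i)\}^2\le(e_{i1}^2+e_{i2}^2)\mathbf 1(|\theta_i-M|>A/2)+e_{i1}^2\mathbf 1(|e_{i2}|>A/2).$$
The last term has mean at most $4/A^2$. If $|\theta_i-M|>A/2$, then either $|u_i|>A/4$, or at least $m/2-1$ of the areas $l\ne i$ have $|y_{l1}-\mu|>A/4$. Both events are independent of $(e_{i1},e_{i2})$. By the inequalities of Chebyshev and Markov, both have probability at most $C/A^2$. Thus $E\{\psi(z_i)-\psi(\theta_i)\}^2\le C/A^2$. Combining this with (6.5) by Minkowski's inequality completes the proof. ∎

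**Proof of Lemma 1.** Let $\bar V$ be the greatest convex minorant of $V$ on $I$, and $L$ its right derivative. Since $U$ is convex, $D=\bar V-U$ satisfies $0\le D\le V-U$. Also $D'=L-K$ almost everywhere. For $x$ in the interior of $I$, we have $Q_V(p)\le x$ exactly when $p\le L(x)$, and $P_I(Q(p))\le x$ exactly when $p\le K(x)$.

For $a\le b$, the number $(b-a)^2$ is twice the area of $\{(x,z):a\le x<z<b\}$. By Fubini's theorem, the integral to be bounded is at most
$$2\iint_{x<z,\ x,z\in I}\big[\{L(x)-K(z)\}_++\{K(x)-L(z)\}_+\big]\,dx\,dz.$$
For fixed $z$, the first term is positive on an interval $(x_0,z)$, which is empty unless $L(z)>K(z)$. Its integral over $x$ is at most
$$\int_{x_0}^z(L-K)=D(z)-D(x_0)\le D(z).$$
For fixed $x$, the second term is positive on an interval $(x,z_0)$, which is empty unless $L(x)<K(x)$. Its integral over $z$ is at most
$$\int_x^{z_0}(K-L)=D(x)-D(z_0)\le D(x).$$
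The sets $\{L>K\}$ and $\{L<K\}$ are disjoint, so the total is at most $2\int_ID$. ∎

**Proof of Lemma 2.** The series in the definition of $d$ is the midpoint approximation to $\int_0^\infty(|x|+s)^{-2}ds=1/|x|$. By convexity it is at most $1/|x|$, and the error is $O(|x|^{-3})$. Thus $d$ is continuous, nonnegative and $O(x^{-2})$. The expansion $\pi^2/\cos^2\pi x=\sum_{j\in\mathbb Z}(x-j-\frac12)^{-2}$ gives
$$x_++d(x)=\frac{\cos^2\pi x}{\pi^2}+x\sum_{j\ge0}\frac{\cos^2\pi x}{\pi^2(x-j-\frac12)^2}.$$
Each term of the series is a translated Fejér kernel, whose Fourier transform is supported in $[-2\pi,2\pi]$, and the partial sums are bounded by one. Hence the Fourier transform of $x_++d(x)$, as a tempered distribution, is supported in $[-2\pi,2\pi]$. Differentiating twice shows that $k(t)=0$ for $|t|\ge2\pi$.

Since $d$ vanishes on $\mathbb Z+\frac12$, Poisson summation yields
$$0=\widehat d(0)+2\sum_{j\ge1}\frac{(-1)^j}{(2\pi j)^2}=\widehat d(0)-\frac1{24}.$$
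It follows that $|k|\le1+4\pi^2/24<\pi$. Finally, $h\,d(x/h)$ has Fourier transform $\{1-k(ht)\}/t^2$. Fourier inversion and the identity $|x|/2=\pi^{-1}\int_0^\infty(1-\cos tx)t^{-2}dt$ give (2.1). ∎

**Proof of Lemma 3.** Let $X$ have characteristic function $g$.

(a) The function $x\mapsto\cos\min(\sqrt x,\pi)$ is convex and nonincreasing on $[0,\infty)$, and is at most $\cos\sqrt x$. Jensen's inequality applied to $s^2X^2$ gives $\mathrm{Re}\,g(s)\ge\cos s$.

(b) Let $a>0$ be a zero that is not isolated. Since $g$ is twice continuously differentiable, Rolle's theorem for its real and imaginary parts gives $g(a)=g'(a)=g''(a)=0$. Set
$$\Lambda(x)=x^2-\frac{3\pi^2}4+\Big(\frac{5\pi}2-\frac{2x^2}\pi\Big)\cos x+\pi x\sin x.$$
Then $E\Lambda(aX)=a^2EX^2-3\pi^2/4$, so it suffices to show that $\Lambda\ge0$.

The function $\Lambda$ is even, $\Lambda(0)>0$, and $\Lambda=\Lambda'=0$ at $\pm\pi/2$ and $\pm3\pi/2$. Differentiation gives
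$$\frac{\Lambda'''(x)}{x\sin x}=\Big(\frac{12}\pi-\pi\Big)\cot x+\Big(\frac{12}\pi-\frac\pi2\Big)\frac1x-\frac{2x}\pi.$$
The right side has a negative derivative on $(0,\pi)$ and on $(\pi,2\pi)$. Also $\Lambda'''(\pi)\ne0$, and the zero of $\Lambda'''$ at the origin is simple. So $\Lambda'''$ has at most five zeros in $(-2\pi,2\pi)$, counted with multiplicity, and $\Lambda$ has at most eight. The four double zeros account for all of them, and therefore $\Lambda\ge0$ on this interval.

For $x\ge2\pi$, put $z=2x/\pi\ge4$. Then
$$\frac4{\pi^2}\Lambda(x)=z^2-3+2z\sin x-\frac2\pi(z^2-5)\cos x.$$
This is positive by the Cauchy–Schwarz inequality, because
$$(z^2-3)^2-4z^2=(z^2-5)^2-16>\frac4{\pi^2}(z^2-5)^2.$$

(c) Add to $X$ an independent variable $\pi Y/b$, where $Y$ has density $w_0$; if $b=\infty$, add nothing. The sum has mean zero and variance at most $1+\pi^2/b^2$. Its characteristic function vanishes for $|t|\ge a$, so it has a density. Apply Lemma 5 with $T=0$ and $h=2\pi/a$. All atoms of $F_\xi$ have modulus at least $h\min(\xi,1-\xi)$. Letting $\xi\to1/2$ shows that the variance is at least $\pi^2/a^2$. ∎

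**Proof of Lemma 4.** (a) Omit trailing zeros from the arguments of $\Phi$. For $0\le x\le x+\eta\le s_0$ and small $\eta$, (2.2) gives
$$g(x+\eta)=g(x)\,g(\eta)\,\frac{\Phi(x+\eta,-x)}{\Phi(x,-x)\,\Phi(\eta,0)}.$$
This is a finite difference form of Kotlarski's identity, and it also holds for $\widetilde H$. The three values of $\Phi$ are bounded away from zero, by Lemma 3(a) and the inequality $|f(\eta)|\ge1-\sigma_u^2\eta^2/2$. Both $g(\eta)$ and $\tilde g(\eta)$ are within $\eta^2/2$ of one. Hence, for small $\delta$, the ratio $\rho=\tilde g/g$ satisfies
$$\rho(x+\eta)=\rho(x)\{1+O(\delta+\eta^2)\}.$$
Go from $0$ to $s$ in $J$ equal steps. If $\delta>0$, the choice $J=\lceil\delta^{-1/2}\rceil$ gives $\rho(s)=1+O(\sqrt\delta)$. If $\delta=0$, let $J\to\infty$. For $\delta$ bounded away from zero the assertion follows from $|\rho|\le1/\cos s_0$. Negative $s$ follow by conjugation.

(b) Let $S=\{s:|s|<\pi n,\ g(s)=\tilde g(s)\ne0\}$. This set is symmetric; let $\bar S$ be its closure. By (2.2) and continuity we have two rules.

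(i) $f=\tilde f$ at every sum of $n$ points of $\bar S$.

(ii) $g=\tilde g$ at every point of $(-\pi n,\pi n)$ that is a sum of $n-1$ points of $\bar S$.

For (ii), evaluate $\Phi$ at $(s_1+\dots+s_{n-1},-s_1,\dots,-s_{n-1})$ and use $f(0)=1$.

By (a), $S$ contains a neighborhood of zero. So for some $\eta>0$ we have $f=\tilde f\ne0$ on $[-\eta,\eta]$. Evaluating $\Phi$ at $(s,-s')$ shows that $g(s)=\tilde g(s)$ whenever $|s|<\pi n$ and $s$ is within $\eta$ of a point $s'\in S$. Put $\lambda=\sqrt3\pi/2$. By Lemma 3(b), we can move through $(-\lambda,\lambda)$ in steps shorter than $\eta$ that avoid the zeros of $g$. Thus $[-\lambda,\lambda]\subset\bar S$, and (i) gives $f=\tilde f$ on $[-n\lambda,n\lambda]$. This settles the first assertion for $n=2,3$.

If $|g|$ is nonincreasing, Lemma 3(c) shows that $g$ has no zero in $(-\pi,\pi)$. The same argument then gives $[-\pi,\pi]\subset\bar S$, and the second assertion follows from (i).

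Now let $n\ge4$ and $q=n-1$. Put $a=\pi\{1-1/(3q)\}$, which exceeds $\lambda$. Let $a_1\ge\lambda$ be the largest point of $\bar S\cap[0,a]$, and put $b=a_1+(q-1)\lambda$. Then $q\lambda\le b<q\pi$, and (ii) gives $g=\tilde g$ on $[a_1,b]$. Furthermore,
$$\pi^2(a_1^{-2}-b^{-2})\ge\Big(1-\frac1{3q}\Big)^{-2}-\frac4{3q^2}>1+\frac2{3q}-\frac4{3q^2}>1.$$
By Lemma 3(c), $g(s)\ne0$ for some $s\in(a_1,b)$. This point belongs to $S$, so the definition of $a_1$ forces $a<s<q\pi$.

By (i), $f=\tilde f$ on each of the intervals
$$I_j=[\,js-(n-j)\lambda,\ js+(n-j)\lambda\,],\qquad j=0,\dots,q.$$
The intervals $I_j$ and $I_{j+1}$ meet unless $s>(2n-2j-1)\lambda$. If all consecutive intervals meet, their union contains $[0,qs+\lambda]$, and
$$qs+\lambda>q\pi-\pi/3+\lambda>(n-\tfrac12)\pi.$$
Otherwise let $j$ be the first index for which $I_j$ and $I_{j+1}$ do not meet, and put $l=n-j\ge2$. We have $j\ge1$, because $s<q\pi<(2n-1)\lambda$. Also $s>(2l-1)\lambda>\pi$. The union of $I_0,\dots,I_j$ contains $[0,js+l\lambda]$, and
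$$js+l\lambda>(j-1)\pi+(3l-1)\lambda\ge(j-1)\pi+(l+1)\pi=n\pi.$$
In both cases $f=\tilde f$ on $[0,(n-\frac12)\pi]$, and by conjugation on its reflection. ∎
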